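\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}

\title{Beyond Hypergraphs:\\ Genuinely Quantum Violations of the Ingleton Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hypergraph and stabilizer entropies obey the Ingleton inequality, while classical distributions can violate it. We show that quantum states violate it in ways that cannot be assembled from these classes. Our tool is an extension of the hypergraph model in which hyperedges carry correlated random variables. We construct a pure state of four parties and a purifier that violates three instances of the inequality at once. This is the most that strong subadditivity permits, whereas a conical combination of classical, separable and stabilizer entropy vectors, with any choices of purifier, violates at most one. For five parties and a purifier, we construct a state whose pattern of marginal independence is realized by no such combination, and in particular by no stabilizer state. Both states are explicit and exact. In the closure of the four-party quantum cone, we also determine which mutual informations can vanish alongside a violation, and we obtain an Ingleton score above $0.195$. The classical score is known to be at most $3/19<0.158$.
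\end{abstract}

\section{Introduction}

The quantum entropy cone is known for up to three parties \cite{Pippenger}. For four, the standard supply of entropy vectors comes from two sources. One is the stabilizer cone, which is cut out by the basic quantum inequalities and the Ingleton inequality \cite{LMRW,GW}. The other is classical probability, where the Ingleton inequality can fail \cite{MS}.

Bao, Cheng, Hern\'andez-Cuenca and Su \cite{BCHS} gave a combinatorial description of the first source. They extended the graph models of the holographic entropy cone \cite{HEC} to hypergraphs and found that hypergraph min-cuts fill the four-party stabilizer cone. For more parties the hypergraph cone remains inside the stabilizer cone \cite{WW} and is strictly smaller \cite{Gap}. Hypergraphs therefore say nothing about the other side of the Ingleton bound.

It was asked in \cite{BCHS} whether a further extension of the model could cross this bound, and whether it could show that some violations are genuinely quantum. The second question goes back to \cite{LMRW,HHRR}. In \cite{BCHS} a violation is called genuinely quantum if its entropies are not monotone. That much can be arranged by attaching Bell pairs to a classical example, so we ask for more. The entropy vector should not be a sum of monotone vectors and vectors that obey the Ingleton inequality, even if each summand may choose its own purifier. A related question comes from the marginal independence problem of \cite{HHRR}, which asks which collections of mutual informations can vanish exactly. Stabilizer states realize every possibility for up to four parties, and one would like to know whether they always do.

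We answer these questions here. We let each hyperedge carry jointly distributed random variables, and charge a cut the smaller of the Shannon entropies on its two sides. The resulting min-cuts lie in the closed quantum cone. Our main example is a pure state on $A,B,C,D,O$ with
\begin{equation}\label{eq:main}
\begin{gathered}
I(A:B|C)=I(A:B|D)=I(A:B|O)=0,\\
I(C:D)=I(C:O)=I(D:O)=0,\qquad I(A:B)>0 .
\end{gathered}
\end{equation}
Thus the purifier of a correlated pair can consist of three pairwise uncorrelated parts, each of which accounts for all of the correlation. This state violates three Ingleton inequalities. We prove that it is genuinely quantum in the stronger sense, and that quantum states realize every set of simultaneous four-party violations that strong subadditivity allows. We then give a state of five parties and a purifier whose pattern of marginal independence belongs to no stabilizer state. To our knowledge, these are the first examples of either kind.

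Two recent works show that five-party quantum states can violate classical entropy inequalities \cite{Sun,Fanizza}, in the second case even without entanglement. The corresponding four-party question is open, and we do not settle it. The four-party inequalities that we violate are of a different type, since they combine different choices of purifier. The recent separation of the five-party stabilizer and linear rank cones \cite{SC} takes place entirely on the side of the bound where the Ingleton inequality holds.

Section \ref{sec:review} reviews the relevant cones and defines the class that we compare against. Section \ref{sec:model} introduces correlated hypergraphs and realizes their entropies by quantum states. In section \ref{sec:viol} we derive constraints on Ingleton violation and then give the four-party and five-party constructions. Section \ref{sec:disc} discusses what remains open.

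\section{Review of Entropy Inequalities}\label{sec:review}

\subsection{Entropy Cones}

We describe an $n$-party state by a pure state on $n+1$ finite-dimensional systems, and measure entropies in bits. Its entropy vector obeys
\begin{equation}\label{eq:ssa}
S(\emptyset)=0,\qquad S(I)=S(I^c),\qquad S(I)+S(J)\ge S(I\cup J)+S(I\cap J).
\end{equation}
These conditions include strong subadditivity (SSA) and weak monotonicity. They define a cone $\Sigma_n$. The \emph{closed quantum cone} $\cQ_n\subseteq\Sigma_n$ is the closed convex cone generated by the entropy vectors of states.

For disjoint subsystems, write $S(X|Y)=S(XY)-S(Y)$ and $I(X:Y|Z)=S(X|Z)-S(X|YZ)$. On $\Sigma_n$ the latter is non-negative, so mutual information grows with its arguments. If $X,Y,Z,Z'$ partition the $n+1$ systems, then
\begin{equation}\label{eq:dual}
I(X:Y|Z)=I(X:Y|Z').
\end{equation}
The \emph{pattern of marginal independence} of a vector is the set of pairs of disjoint subsystems $X,Y$ with $I(X:Y)=0$. These subsystems may contain the purifier.

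\subsection{The Ingleton Inequality}

For a pure state on $A,B,C,D,O$, the Ingleton inequality is $\Ing_O\ge0$, where
\begin{align}
\Ing_O&=I(A:B|C)+I(A:B|D)+I(C:D)-I(A:B)\label{eq:ing}\\
&=S(AB)+S(AC)+S(AD)+S(BC)+S(BD)\notag\\
&\qquad-S(A)-S(B)-S(CD)-S(CO)-S(DO).\label{eq:ing2}
\end{align}
An instance is specified by a \emph{distinguished pair}, here $AB$, and an omitted system, here $O$. There are thirty instances. The other two with distinguished pair $AB$ are denoted by $\Ing_C$ and $\Ing_D$. Stabilizer states obey every instance, also when $A,B,C,D$ are disjoint subsystems of a larger state \cite{LMRW,GW}.

The basic classical violation is the four-atom distribution of \cite{MS}. Take independent fair bits $c,d$ and put $A=c\wedge d$, $B=c\vee d$, $C=c$, $D=d$. Conditioning on $c$ or on $d$ makes one of $A,B$ constant. The first three terms of \eqref{eq:ing} therefore vanish, and $\Ing_O=-\delta$ with
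\begin{equation}\label{eq:delta}
\delta=2h(1/4)-3/2=0.1225\ldots,
\end{equation}
where $h$ is the binary entropy. Linden, Mat\'u\v{s}, Ruskai and Winter \cite{LMRW} give a quantum version of this example with two atoms in superposition. Its marginals on any three of $A,B,C,D$ are the classical ones.

\subsection{Monotone Entropies}

A vector in $\Sigma_n$ is \emph{monotone with purifier $P$} if $S(I)\le S(J)$ whenever $I\subseteq J$ and $P\notin J$. Classical and fully separable states have this property with respect to their purifier.

\begin{definition}
Let $\cK_n$ be the convex cone generated by
\begin{enumerate}
\item the vectors in $\Sigma_n$ that obey the Ingleton inequality on all disjoint subsystems, and
\item the vectors in $\Sigma_n$ that are monotone with some purifier.
\end{enumerate}
A vector in $\cQ_n\setminus\cK_n$ is \textbf{genuinely quantum}.
\end{definition}

The cone $\cK_n$ is a finite sum of polyhedral cones, so it is closed. It contains the holographic, hypergraph and stabilizer cones, as well as the classical and separable cones for every choice of purifier. Its generators are not required to come from states.

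\section{The Correlated Hypergraph Entropy Cone}\label{sec:model}

\subsection{Definitions}

A \emph{correlated hypergraph} has a finite vertex set $V$, of which $n+1$ boundary vertices $\partial V$ stand for the systems. Each of its finitely many hyperedges $e\subseteq V$ carries a weight $w_e\ge0$ and jointly distributed finite random variables $(X^e_v)_{v\in e}$. We define the cut weight and the discrete entropy by
\begin{equation}\label{eq:cut}
c(W)=\sum_e w_e\min\big\{H(X^e_{e\cap W}),\,H(X^e_{e\setminus W})\big\},\qquad
S(I)=\min_{W\cap\partial V=I}c(W),
\end{equation}
where $H$ is the Shannon entropy.

If all variables on each hyperedge equal one fair bit, this is the model of \cite{BCHS}. A classical distribution is a single hyperedge on $\partial V$ in which the purifier holds a copy of all the other variables. The new freedom is that this copy may be spread over several systems.

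\subsection{From Correlated Hypergraphs to Quantum States}

Our exact examples rely on the following observation, familiar from the construction of uniform states out of orthogonal arrays \cite{GZ}.

\begin{lemma}\label{lem:coh}
Let $X_1,\dots,X_{n+1}$ be functions on a finite probability space, and suppose that $X_{I^c}$ determines the sample point $\omega$. Then
\begin{equation}\label{eq:coh}
\ket\psi=\sum_\omega\sqrt{p(\omega)}\,\ket{X_1(\omega)}\cdots\ket{X_{n+1}(\omega)}
\end{equation}
is a unit vector whose marginal on $I$ is the classical law of $X_I$. Hence $S(I)=S(I^c)=H(X_I)$.
\end{lemma}
\begin{proof}
Distinct sample points have orthogonal labels on $I^c$, so the partial trace removes all cross terms.
\end{proof}

In general we use random phases and random projections. The next theorem applies standard methods from entanglement of assistance and random tensor networks \cite{SVW,HOW,RTN,WW} to type classes \cite{CY}. We include the proof for completeness.

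\begin{theorem}\label{thm:model}
The discrete entropy of every correlated hypergraph lies in $\cQ_n$.
\end{theorem}
\begin{proof}
By continuity and scaling, we may assume rational probabilities and integer weights. Using parallel hyperedges, we take all weights to be one. Let $m$ be a common multiple of the denominators of the probabilities.

Let $T_e$ be the set of length-$m$ sequences whose empirical law is that of $X^e$. For $U\subseteq e$, let $T_{e,U}$ be its projection to the variables in $U$. Then $\log|T_{e,U}|=mH(X^e_U)+O(\log m)$. All fibers of the projection have equal size, because permutations of the $m$ positions act transitively on $T_e$. Put
\[
\ket{\phi_e}=|T_e|^{-1/2}\sum_{x\in T_e}\epsilon_{e,x}\bigotimes_{v\in e}\ket{x_v},
\]
with independent uniform phases $\epsilon_{e,x}$. The marginal on $U$ has rank at most
\[
r_e(U)=\min\{|T_{e,U}|,|T_{e,e\setminus U}|\}.
\]
Its purity is $|T_e|^{-2}$ times a sum of terms $\epsilon_{yz}\bar\epsilon_{y'z}\epsilon_{y'z'}\bar\epsilon_{yz'}$. Such a term has mean zero unless $y=y'$ or $z=z'$. The expected purity is thus at most $|T_{e,U}|^{-1}+|T_{e,e\setminus U}|^{-1}\le2/r_e(U)$.

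Let $\ket\Omega=\bigotimes_e\ket{\phi_e}$, and set
\[
R_I=\min_{W\cap\partial V=I}\prod_e r_e(e\cap W),\qquad\text{so that}\qquad \log R_I=mS(I)+O(\log m).
\]
Contract each bulk vertex with an independent standard complex Gaussian vector $g$, and call the unnormalized result $\psi$. The contractions are local, so the marginal $\psi_I$ has rank at most $R_I$. From $\E\ket g\bra g=1$ and $\E(\ket g\bra g)^{\otimes2}=1+\mathrm{SWAP}$ we obtain
\[
\E\|\psi\|^2=1,\qquad
\E\tr\psi_I^2=\sum_{W\cap\partial V=I}\E\tr\Omega_W^2\le K/R_I ,
\]
where $K$ depends only on the numbers of vertices and hyperedges.

The case $I=\emptyset$ gives $\E\|\psi\|^4\le K$. By the Paley--Zygmund inequality, $\|\psi\|^2\ge1/2$ with probability at least $1/(4K)$. By Markov's inequality, the probability that $\tr\psi_I^2>2^{n+4}K^2/R_I$ for some $I$ is at most $1/(8K)$. Some outcome therefore has normalized purities at most $2^{n+6}K^2/R_I$ for all $I$. The von Neumann entropy lies between the second R\'enyi entropy and the logarithm of the rank, so it equals $\log R_I+O(1)$. Divide by $m$ and let $m\to\infty$.
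\end{proof}

\section{Genuinely Quantum Violations}\label{sec:viol}

\subsection{Constraints on Ingleton Violation}

We first find what SSA allows, and how much less $\cK_4$ allows. For each of the five systems define
\[
u_i=\sum_{j\ne i}S(ij)-S(i).
\]
Expanding with \eqref{eq:ing2} and $S(I)=S(I^c)$ gives the identities
\begin{align}
\Ing_O+u_D-u_B&=I(A:B|D)+I(C:D|A),\label{id:uD}\\
\Ing_O+u_O-u_A&=I(A:B|O)+I(C:D|B),\label{id:uO}\\
\Ing_O+I(A:C)&=I(A:C|B)+I(A:B|D)+I(C:D),\label{id:AC}\\
\Ing_O+I(C:D|O)&=I(C:D|A)+I(C:D|B)+I(A:B|O),\label{id:CDO}\\
\Ing_O+I(O:CD)&=I(A:B|C)+I(C:O)+I(D:CO|A),\label{id:OCD}\\
\Ing_O+I(O:AC)&=I(A:B|C)+I(C:O)+I(A:O|B)+I(C:D|A).\label{id:OAC}
\end{align}
All right-hand sides are non-negative on $\Sigma_4$. We also use their images under $A\leftrightarrow B$ and $C\leftrightarrow D$, which preserve $\Ing_O$.

\begin{proposition}\label{prop:ssa}
Let $S\in\Sigma_4$ and $\Ing_O<0$.
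\begin{enumerate}
\item Every violated instance is one of $\Ing_C,\Ing_D,\Ing_O$.
\item The only mutual informations of non-empty subsystems that can vanish are
\begin{equation}\label{eq:six}
I(C:D),\quad I(A:O),\quad I(B:O),\quad I(C:O),\quad I(D:O),\quad I(AB:O).
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{id:uD} and \eqref{id:uO}, both $u_A$ and $u_B$ are strictly smaller than each of $u_C,u_D,u_O$. So the distinguished pair of any violated instance consists of the two systems with the smallest $u_i$. This proves the first claim.

By \eqref{eq:ing} and \eqref{id:AC}, every pair among $A,B,C,D$ other than $CD$ has positive mutual information. Suppose $I(X:Y)=0$. If both $X$ and $Y$ meet $ABCD$, their intersections with it must be $C$ and $D$. Neither can contain $O$, because $I(C:DO)$ and $I(D:CO)$ are at least $I(C:D|O)$, which is positive by \eqref{id:CDO}. In the remaining case we may take $X=O$. By \eqref{id:OCD} and \eqref{id:OAC}, $Y$ then contains no pair other than $AB$.
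\end{proof}

\begin{proposition}\label{prop:hull}
Every vector in $\cK_4$ obeys
\begin{align}
\Ing_X+\Ing_Y&\ge0&&\text{for distinct }X,Y\in\{C,D,O\},\label{eq:pair}\\
\Ing_O+I(i:O)&\ge0&&\text{for }i\in\{A,B,C,D\}.\label{eq:leak}
\end{align}
In particular, it violates at most one of the thirty instances. Moreover, a vector that is monotone with a purifier other than $O$ has $\Ing_O\ge0$.
\end{proposition}
\begin{proof}
The inequalities are linear, and they hold for the generators that obey the Ingleton inequality. For the monotone generators we use three more identities:
\begin{align}
\Ing_C-\Ing_O&=S(D|AC)+S(D|BC),\label{id:diff}\\
\Ing_O+S(D|AC)&=I(B:D|A)+I(C:D|B)+I(A:B|O)+S(D|ABC),\label{id:monO}\\
\Ing_O&=I(B:C|A)+I(C:D|B)+S(B|CD)+S(B|CO).\label{id:monA}
\end{align}
Suppose the purifier is $O$. By \eqref{id:monO}, both $S(D|AC)$ and $S(D|BC)$ are at least $\max\{0,-\Ing_O\}$. Then \eqref{id:diff} gives $\Ing_C\ge|\Ing_O|$, and likewise $\Ing_D\ge|\Ing_O|$. This proves \eqref{eq:pair}. The purifiers $C$ and $D$ follow by symmetry, and in those cases $\Ing_O\ge0$.

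If the purifier is $A$, then $\Ing_O\ge0$ by \eqref{id:monA}. The same holds for $\Ing_C$ and $\Ing_D$, and for the purifier $B$.

It remains to prove \eqref{eq:leak} when the purifier is $O$. Choose $j\in\{A,B\}$ with $j\ne i$. Then \eqref{eq:ing} or \eqref{id:AC}, followed by monotonicity, gives
\[
-\Ing_O\le I(i:j)\le S(i)\le I(i:O).
\]
Finally, \eqref{eq:pair} and Proposition \ref{prop:ssa} exclude two simultaneous violations.
\end{proof}

Inequality \eqref{eq:pair} does not involve $S(ABCD)$. It therefore also holds for any state whose three-party marginals on $ABCD$ are those of a classical distribution, such as the example of \cite{LMRW}.

\subsection{The 4-Party Constructions}

\subsubsection{Two Violations on Seven Qubits}

In the four-atom distribution, the purifier holds copies of $c$ and $d$. We instead split its copy of $d$ between $C$ and $O$:
\begin{equation}
\ket\psi=\frac1{\sqrt8}\sum_{c,d,r\in\{0,1\}}
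\ket{c\wedge d}_A\,\ket{c\vee d}_B\,\ket{c,r}_C\,\ket{d}_D\,\ket{c,r\oplus d}_O .
\end{equation}
Lemma \ref{lem:coh} gives $S(A)=S(B)=h(1/4)$ and
\begin{gather*}
S(AB)=S(AD)=S(BD)=\tfrac32,\qquad S(AC)=S(BC)=\tfrac52,\\
S(CD)=S(DO)=3,\qquad S(CO)=S(ABD)=2 .
\end{gather*}
Hence $\Ing_O=-\delta$. The state is symmetric under $C\leftrightarrow O$, so $\Ing_C=-\delta$ as well. It violates \eqref{eq:pair} and is already genuinely quantum.

\subsubsection{Three Violations}

To reach \eqref{eq:main}, we look for five random variables that obey it and any three of which determine the others. We use conditional disclosure \cite{GIKM} and secret sharing \cite{Shamir} to arrange the second property.

\begin{theorem}\label{thm:three}
There is a pure state of $71$ qubits, divided among $A,B,C,D,O$, that obeys \eqref{eq:main} exactly. It has $\Ing_C=\Ing_D=\Ing_O=-I(A:B)<0$ and is genuinely quantum.
\end{theorem}
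\begin{proof}
The index $i$ runs over $\{1,2,3\}$ cyclically. The sample point is a uniform choice of
\[
x=(x_1,x_2,x_3)\in\F_2^3,\qquad m_i,m_i'\in\F_2^3,\qquad \mu\in\F_2^4,\qquad \nu\in\F_{2^9},
\]
which amounts to $34$ bits. Put $a=x_1x_2x_3$ and $b=(1+x_1)(1+x_2)(1+x_3)$. Define
\[
(k_i,j_i)=\begin{cases}(m_i,m_i')&\text{if }x_i=1,\\ (m_i',m_i)&\text{if }x_i=0,\end{cases}
\qquad Y_i=(x_i,\;x+k_i)\in\F_2^4 .
\]
Regard $j=(j_1,j_2,j_3)$ as an element of $\F_{2^9}$. The tuple $(Y_1,Y_2,Y_3,j)$ determines $x$, then each $k_i$, and then all of $m$ and $m'$. Fix distinct $t_1,t_2,t_3\in\F_{2^9}$ and set
\begin{gather*}
A=(a,m_1,m_2,m_3),\qquad B=(b,m_1',m_2',m_3'),\\
X_i=(Y_i,\;\mu+Y_{i+1},\;\nu+t_ij),\qquad (C,D,O)=(X_1,X_2,X_3).
\end{gather*}
The variables $A,B$ have $10$ bits each, and each $X_i$ has $17$. We check four properties.

(i) \emph{Any two of the $X_i$ determine the sample point and are independent.} From $X_i$ and $X_{i+1}$ we read off $Y_i$ and $Y_{i+1}$, then $\mu$, and then $Y_{i+2}$. Their last components determine $\nu$ and $j$. So the pair is a bijective image of $34$ uniform bits, which implies independence.

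(ii) \emph{The triple $(A,B,X_i)$ determines the sample point.} The bit $x_i$ says which of $m_i,m_i'$ is $k_i$, so $Y_i$ reveals $x$. Now all the $Y$'s and $j$ are known, and $X_i$ gives $\mu$ and $\nu$.

(iii) \emph{$A$ and $B$ are independent given $X_i$.} The last two components of $X_i$ are jointly independent of $(x,m,m')$, so it suffices to condition on $Y_i=y$. If the first bit of $y$ is $1$, this event depends only on $(x,m)$, as does $A$. On this event $B=(0,m')$, and $m'$ is independent of $(x,m)$. If the first bit is $0$, exchange the roles of $A$ and $B$.

(iv) \emph{$A$ and $B$ are dependent.} Each of $a,b$ equals $1$ with probability $1/8$, but they never equal $1$ together.

Now form the state \eqref{eq:coh}. By (i) and (ii), any three variables determine the sample point. By Lemma \ref{lem:coh}, the quantum and Shannon entropies agree on every set of at most two systems. They also agree on $ABX_i$, since
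\[
S(ABX_i)=S(X_{i+1}X_{i+2})=34=H(A,B,X_i).
\]
These are all the entropies that occur in \eqref{eq:main}, which therefore follows from (i), (iii) and (iv). The state violates \eqref{eq:pair}, so it lies outside $\cK_4$.
\end{proof}

\begin{corollary}\label{cor:sets}
For a set $F$ of four-party Ingleton instances, the following are equivalent:
\begin{enumerate}
\item some quantum state violates exactly the instances in $F$;
\item some vector in $\Sigma_4$ violates exactly the instances in $F$;
\item all instances in $F$ have the same distinguished pair.
\end{enumerate}
\end{corollary}
\begin{proof}
The first statement implies the second, and the second implies the third by Proposition \ref{prop:ssa}. For the last implication, the empty set is realized by a product state. Otherwise start from Theorem \ref{thm:three}, where $I(A:B)=I(a:b)\le1$. A Bell pair between two of $C,D,O$ adds $2$ to the instance that omits the third, and leaves the other two unchanged. This realizes every non-empty subset of $\{\Ing_C,\Ing_D,\Ing_O\}$. By Proposition \ref{prop:ssa}, no further instance is violated.
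\end{proof}

\begin{corollary}\label{cor:orthant}
The seven quantities in \eqref{eq:main} map $\cQ_4$ onto the whole orthant $\mathbb{R}_{\ge0}^7$.
\end{corollary}
\begin{proof}
It suffices to make each quantity positive while the other six vanish. For $I(A:B)$ use Theorem \ref{thm:three}. For $I(C:D)$ use a Bell pair. For $I(A:B|C)$ take the six-qubit perfect tensor, and give two qubits to $C$ and one to each other system. The remaining cases follow by symmetry.
\end{proof}

\subsubsection{Violations with an Uninformed or Small Purifier}

By \eqref{eq:leak}, a violation of $\Ing_O\ge0$ within $\cK_4$ requires $O$ to be correlated with every party. The closed quantum cone has no such restriction.

\begin{theorem}\label{thm:closure}
The cone $\cQ_4$ contains
\begin{enumerate}
\item a vector with $\Ing_O<0$ on which all six quantities \eqref{eq:six} vanish, and
\item a vector with $-\Ing_O/S(ABCD)>0.195$.
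\end{enumerate}
\end{theorem}
\begin{proof}
Both vectors come from Theorem \ref{thm:model} with a single hyperedge on the five boundary vertices. Write $\eta=h(1/4)=0.811\ldots$.

For the first, let $c,d,o$ be fair bits and let $y,z$ have entropy $1/4$ each, all independent. Take
\[
A=c\wedge d,\quad B=c\vee d,\quad C=(c,y),\quad D=(d,z),\quad O=o.
\]
Up to $A\leftrightarrow B$ and $C\leftrightarrow D$, the pairs and their complements have the following entropies:
\[
\begin{array}{c|ccccc}
I&AB&AC&CD&AO&CO\\\hline
H(X_I)&3/2&7/4&5/2&1+\eta&9/4\\
H(X_{I^c})&7/2&11/4&5/2&5/2&9/4
\end{array}
\]
So $S(I)=H(X_I)$ for all pairs, and hence also for single systems. The five pairwise mutual informations in \eqref{eq:six} vanish by independence. The sixth is $I(AB:O)=S(AB)+S(O)-S(CD)=0$. Equation \eqref{eq:ing2} gives $\Ing_O=-\delta$.

For the second, let $c,d$ be fair bits that differ with probability $1/4$. Take $A=c\wedge d$, $B=c\vee d$, $C=c$, $D=d$, and let $O$ be an independent variable of entropy $\eta$. Now
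\[
\begin{array}{c|cccc}
I&AB&AC&CD&CO\\\hline
H(X_I)&3/4+\eta&1+\eta/2&1+\eta&1+\eta\\
H(X_{I^c})&1+2\eta&1+3\eta/2&3/4+2\eta&1+\eta
\end{array}
\]
Again $S(I)=H(X_I)$ for these pairs and for all single systems. Thus $S(A)=S(B)=h(3/8)$ and $S(ABCD)=S(O)=\eta$, and
\[
\frac{-\Ing_O}{S(ABCD)}=\frac{2h(3/8)-7/4}{h(1/4)}=0.1958\ldots\qedhere
\]
\end{proof}

The first vector shows that the list in Proposition \ref{prop:ssa} is sharp on $\cQ_4$. For classical distributions, the ratio in the second part is the Ingleton score, up to a sign convention. It is at most $3/19$ \cite{DFZ}; see \cite{Chang} for recent improvements.

\subsection{The 5-Party Construction}

We now turn to marginal independence, where conditional mutual informations are not directly available. We can force them to vanish by splitting $A$ into two parties $A_1$ and $A_2$. The idea comes from the decoupling approach to state redistribution \cite{DY,YBW}. Here one splitting must serve two conditions, and it must do so exactly.

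\begin{proposition}\label{prop:five}
Every vector in $\cK_5$, on systems $A_1,A_2,B,C,D,O$, obeys
\begin{equation}\label{eq:five}
I(A_1A_2:B)\le I(C:D)+I(A_1:BC)+I(A_1:BD)+I(A_2:BCO)+I(A_2:BDO).
\end{equation}
\end{proposition}
\begin{proof}
Put $A=A_1A_2$. By the chain rule and \eqref{eq:dual},
\[
I(A:B|C)=I(A_1:B|C)+I(A_2:B|DO)\le I(A_1:BC)+I(A_2:BDO),
\]
and similarly with $C$ and $D$ exchanged. So \eqref{eq:five} holds whenever $\Ing_O\ge0$. Merging $A_1$ and $A_2$ preserves monotonicity. By Proposition \ref{prop:hull}, the only generators left to check are monotone with purifier $O$. For these,
\[
I(A_1A_2:B)\le I(A_1:B)+S(A_2)\le I(A_1:B)+I(A_2:O),
\]
which implies \eqref{eq:five}.
\end{proof}

\begin{theorem}\label{thm:five}
There is a pure state of $18$ qubits, divided among $A_1,A_2,B,C,D,O$, for which the right-hand side of \eqref{eq:five} is exactly zero and the left-hand side is $\delta>0$. No vector in $\cK_5$, and hence no stabilizer state, has the same pattern of marginal independence.
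\end{theorem}
\begin{proof}
Take six independent fair bits $c,d,y,z,y',z'$, put $a=c\wedge d$, and define
\[
A=(a,y,z,y',z'),\quad B=c\vee d,\quad C=(c,\,cy,\,y'),\quad D=(d,\,dz,\,z').
\]
Let $O$ consist of all six bits, and let $\psi$ be the state \eqref{eq:coh}. Its marginal on $ABCD$ is classical, with $I(C:D)=0$ and $I(A:B)=\delta$.

On the five qubits of $A$, consider the Pauli operators
\[
P=X_aX_yX_z,\qquad Q=Z_aX_{y'}X_{z'} .
\]
They anticommute and square to the identity, so they generate the operator algebra of one qubit. Call this qubit $A_2$, and call the complementary four-qubit factor $A_1$.

Each possible value $\gamma$ of $C$ fixes two checks on $A$:
\[
g_1=\begin{cases}Z_a&\text{if }c=0,\\ (-1)^yZ_y&\text{if }c=1,\end{cases}
\qquad g_2=(-1)^{y'}Z_{y'} .
\]
Let $\Pi_\gamma$ be the projector onto their joint $+1$ eigenspace, which has dimension $8$. In either case, $P$ anticommutes with $g_1$ and commutes with $g_2$, while $Q$ does the reverse. The operators $1,P,Q,PQ$ therefore carry the range of $\Pi_\gamma$ onto the four different joint eigenspaces.

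We first show that $A_1$ is independent of $BC$. Given $C=\gamma$ and the value of $B$, the state of $A$ is $\Pi_\gamma/8$. Indeed, if $c=0$ then $B=d$ is independent of the free bits $y,z,z'$. If $c=1$ then $B$ is constant, and the free bits are $a=d$, $z$ and $z'$. Averaging over the Pauli group of $A_2$ gives
\[
\tr_{A_2}\Big(\frac{\Pi_\gamma}{8}\Big)\otimes\frac{1_{A_2}}2
=\frac14\sum_{E\in\{1,P,Q,PQ\}}E\,\frac{\Pi_\gamma}8\,E^\dagger=\frac{1_A}{32}.
\]
So $A_1$ is maximally mixed for every value of $BC$, and $I(A_1:BC)=0$.

Next we show that $A_2$ is independent of $BDO$. Write $\ket\psi=\sum_\gamma\ket\gamma_C\ket{\psi_\gamma}$, where $\Pi_\gamma\ket{\psi_\gamma}=\ket{\psi_\gamma}$. For $E\in\{P,Q,PQ\}$ we have $\Pi_\gamma E\Pi_\gamma=0$. Hence, for every operator $M$ on $BDO$,
\[
\bra\psi E\otimes M\ket\psi=\sum_\gamma\bra{\psi_\gamma}E\otimes M\ket{\psi_\gamma}=0 .
\]
It follows that $\rho_{A_2BDO}=\tfrac12 1_{A_2}\otimes\rho_{BDO}$, and $I(A_2:BDO)=0$.

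Exchanging $(c,y,y')$ with $(d,z,z')$ preserves $P$ and $Q$. The same argument thus gives $I(A_1:BD)=I(A_2:BCO)=0$. Any vector with this pattern of marginal independence violates \eqref{eq:five}, so it lies outside $\cK_5$.
\end{proof}

Since stabilizer states realize all patterns for up to four parties \cite{HHRR}, five is the smallest party number at which Theorem \ref{thm:five} can hold.

\section{Discussion and Future Directions}\label{sec:disc}

Allowing correlated variables on hyperedges takes the min-cut model across the Ingleton bound, and already at four parties it goes beyond all sums of classical and stabilizer entropies. For simultaneous violations, and for marginal independence in the presence of a violation, it reaches everything that SSA permits at four parties.

\subsection{Searching for New Quantum Inequalities}

Inequalities \eqref{eq:pair}, \eqref{eq:leak} and \eqref{eq:five} hold for all classical, separable, holographic, hypergraph and stabilizer states. They would pass every test drawn from these classes, yet each fails on the quantum cone. Correlated hypergraphs give a further test that requires only Shannon entropies.

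Corollary \ref{cor:orthant} also restricts the form of any new four-party inequality. Consider the six Bell pairs joining $A$ or $B$ to $C$, $D$ or $O$, and the perfect tensors on $ACDO$ and $BCDO$. These eight vectors are linearly independent, and the seven quantities in \eqref{eq:main} vanish on them. Since entropy space has dimension fifteen, every linear functional that vanishes on the eight vectors is a combination of the seven quantities. A valid quantum inequality saturated by all eight therefore has non-negative coefficients in this basis, and follows from SSA.

\subsection{The Full Four-Party Cone}

We have not determined $\cQ_4$, and we do not know whether a four-party state can violate the Zhang--Yeung inequality \cite{ZY}. The inner bound found here suggests a concrete question: is $\cQ_4$ the closed cone generated by correlated hypergraphs? A positive answer would express the four-party quantum cone in terms of classical entropies and min-cuts. A negative answer would require a mechanism for Ingleton violation other than distributing a classical purifier among the systems.

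\end{document}
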